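\documentclass[12pt,leqno]{amsart}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{ass}[theo]{Assumptions}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\e}{\varepsilon}

\begin{document}
\title[A short proof of the Maximum Principle]{A Short Proof of the Maximum
Principle for Discounted Linear-Convex Boundary Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Faggian's necessary and sufficient Maximum Principle
for linear boundary control systems in Hilbert space. As in the original
theorem, the state cost is convex with Lipschitz gradient on the extended state
space, controls are $p$-integrable against the discount factor with $p\ge2$,
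the co-state is a mild solution, and the discount rate exceeds $2\omega$, where
$\omega\ge0$ bounds the growth of the semigroup. The horizon may be finite or
infinite. The proof rests on one formula for the increment of the cost. The
sign of its remainder gives sufficiency, and the size of its remainder gives
necessity through a single needle variation. No subdifferential calculus is
used, and the control cost need only be proper, Borel measurable and bounded
below. The same formula identifies an optimal co-state with the gradient of the
value function.
\end{abstract}
\maketitle

\begin{small}
\noindent{\bf Subj-class:} Optimization and Control\\
{\bf MSC-class:} 49K27, 49K20.
\end{small}

\section{Introduction}

This note deals with optimality conditions for the linear system
\begin{equation}\label{state}
y'(\tau)=Ay(\tau)+Bu(\tau),\quad \tau\in[t,T),\qquad y(t)=x,
\end{equation}
where $0\le t<T\le+\infty$. The state space $V'$ is a Hilbert space, taken
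large enough for the boundary control operator $B$ to be bounded, and $A$
generates a semigroup on $V'$ with $\|e^{\tau A}\|\le e^{\omega\tau}$,
$\omega\ge0$. The cost to be minimized is
\begin{equation}\label{cost}
J(t,x,u)=\int_t^Te^{-\lambda\tau}\big[g_0(y(\tau))+h_0(u(\tau))\big]\,d\tau,
\end{equation}
and the co-state $\pi$ solves the dual equation
\begin{equation}\label{dual}
\pi'(\tau)=(\lambda-A^*)\pi(\tau)-g_0'(y(\tau))
\end{equation}
with zero datum at $T$, in the mild sense of Definition \ref{mild}.

Faggian \cite[Theorem 4.7]{F} proved that a control is optimal if and only if
$-B^*\pi(\tau)\in\partial h_0(u(\tau))$ for almost every $\tau$. She assumes
that $\lambda>2\omega$, that controls lie in a weighted $L^p$ space with
$p\ge2$, that $g_0$ is convex with Lipschitz gradient, and that $h_0$ is convex,
lower semicontinuous and coercive, with a smooth conjugate. We keep the first
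three hypotheses and ask only that $h_0$ be Borel measurable, bounded below and
not identically $+\infty$. Under these conditions:
\begin{itemize}
\item we prove the Maximum Principle, as a necessary and sufficient condition,
for every $T\le+\infty$ (Theorem \ref{main});
\item we show that the value function is differentiable along any optimal
trajectory, with gradient $e^{-\lambda\tau}\pi(\tau)$ (Corollary \ref{grad}).
\end{itemize}

The proof in \cite{F} is carried out in the space of controls. It estimates the
co-state, computes the subdifferential of the integral of $h_0$, computes the
G\^ateaux derivative of the integral of $g_0$, and applies the sum rule. The
estimates separate the cases $\lambda=\omega p$ and $\lambda\neq\omega p$, and
the cases $p=2$ and $p>2$.

Here we compare the costs of two controls $u$ and $v$ directly. The difference
is the integrated difference of the Hamiltonians, plus a remainder lying between
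$0$ and a constant times $\|v-u\|_{L^1}^2$. The lower bound is sufficiency. If
$v$ is a constant on an interval of length $\e$ and equals $u$ elsewhere, the
remainder is $O(\e^2)$, and this is necessity. The optimality condition appears
at once in pointwise form. So there is no sum rule, no subdifferential of an
integral functional, no measurable selection and no conjugate function. All
questions of convergence are settled by convolution with one exponential kernel,
with no distinction of cases. The tools are Young's convolution inequality,
dominated convergence, Fubini's theorem and Lebesgue's differentiation theorem.

Section \ref{prel} fixes the setting, and Section \ref{ex} describes the
application to vintage capital. The proof is in Section \ref{mp}, and it uses no
result from \cite{F}.

\subsection{Bibliographical notes}
The closest works are \cite{F} and the later paper by Faggian, Gozzi and Kort
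\cite{FGK}. The latter contains versions of the Maximum Principle and of the
gradient formula (Theorems 4.5 and 4.6 of the arXiv version), again for convex
coercive $h_0$ with smooth conjugate. Its framework also admits negative
discount rates, which are not considered here. For Dynamic Programming applied
to the same problem see Faggian and Gozzi \cite{FG}, and for the approach to
linear-convex control through subdifferential calculus see Barbu and Precupanu
\cite[Chapter 4]{BP}.

The ideas we use are classical. Needle variations are the tool of Pontryagin,
Boltyanskii, Gamkrelidze and Mishchenko \cite{PBGM}; for their use in infinite
dimension see Li and Yong \cite{LY}. Writing the increment of the cost as an
increment of the Hamiltonian plus a remainder is the method of Rozonoer
\cite{Ro}, and sufficiency from convexity is the argument of Mangasarian
\cite{Ma}. In finite dimension it is well known that no convexity in the control
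is needed when state and control are separated as in
\eqref{state}--\eqref{cost}; see Lee and Markus \cite{LM}. Aseev and Veliov
\cite{AV} combine needle variations with an explicitly given co-state for finite
dimensional problems with infinite horizon. A different, exact increment formula
for semilinear evolution equations, with finite horizon and bounded finite
dimensional controls, is given in \cite{CPSA}. The proof of Corollary
\ref{grad} follows the two-sided comparison of Benveniste and Scheinkman
\cite{BS}. Our contribution is to show that this elementary route gives the
whole theorem of \cite{F}, with unbounded controls, infinite horizon and
extended-valued $h_0$, and with fewer hypotheses.

\section{Preliminaries}\label{prel}

Let $V$ and $U$ be real Hilbert spaces. The dual $V'$ of $V$ is not identified
with $V$, and $\langle\cdot,\cdot\rangle$ is the pairing between the two. The
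scalar product of $U$ is $(\cdot|\cdot)$, and all vector norms are written
$|\cdot|$. For a Hilbert space $X$ and $1\le r<\infty$, we denote by
$L^r_\lambda(t,T;X)$, or just $L^r_\lambda$, the space of strongly measurable
$f:[t,T)\to X$ with $\int_t^Te^{-\lambda\tau}|f(\tau)|^r\,d\tau<\infty$.

The following hypotheses are in force throughout.

\begin{ass}\label{ass}\leavevmode
\begin{enumerate}
\item $A$ generates a strongly continuous semigroup on $V'$, and
$\|e^{\tau A}\|\le e^{\omega\tau}$ for some $\omega\ge0$ and all $\tau\ge0$.
\item $B\in L(U,V')$.
\item $g_0:V'\to\R$ is convex and Fr\'echet differentiable, and $g_0':V'\to V$
is Lipschitz continuous with constant $\ell$.
\item $h_0:U\to\R\cup\{+\infty\}$ is Borel measurable, bounded below and not
identically $+\infty$.
\item $p\ge2$ and $\lambda>2\omega$. We set $q=p/(p-1)$.
\end{enumerate}
\end{ass}

\begin{rem}
These conditions follow from those of \cite[Theorem 4.7]{F}, namely Assumptions
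2.1\,[1--7] there and $\lambda>2\omega$. Items (1)--(3) and (5) are among those
hypotheses. As for (4), in \cite{F} the function $h_0$ is lower semicontinuous,
hence Borel, and $h_0^*(0)=0$, which says that $\inf h_0=0$.
\end{rem}

The admissible controls are the elements of $L^p_\lambda(t,T;U)$. The trajectory
from $x\in V'$ driven by $u$ is the continuous function
\begin{equation}\label{y}
y(\tau)=e^{(\tau-t)A}x+\int_t^\tau e^{(\tau-\sigma)A}Bu(\sigma)\,d\sigma .
\end{equation}
The pair $(u,y)$ is \emph{optimal} at $(t,x)$ if $u$ attains the infimum
\[
Z(t,x)=\inf\{J(t,x,v):\ v\in L^p_\lambda(t,T;U)\}.
\]

We record three elementary facts. First, $V'$ is reflexive, so the adjoints
$e^{\tau A^*}:=(e^{\tau A})^*$ form a strongly continuous semigroup on $V$
\cite[Section 1.10]{Pa}, and $\|e^{\tau A^*}\|\le e^{\omega\tau}$. (Its
generator $A^*$ is written $A_0^*$ in \cite{F}.) Second, $\lambda>0$, so the
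measure $e^{-\lambda\tau}d\tau$ is finite on $[t,T)$. Hence constants belong to
every $L^r_\lambda$, and
\begin{equation}\label{incl}
L^p_\lambda\subset L^2_\lambda\subset L^q_\lambda .
\end{equation}
Third, the tangent inequality for $g_0$, written at $a$ and at $a+b$, gives
\begin{equation}\label{taylor}
0\le g_0(a+b)-g_0(a)-\langle g_0'(a),b\rangle
\le\langle g_0'(a+b)-g_0'(a),b\rangle\le\ell|b|^2
\end{equation}
for all $a,b\in V'$. In particular $|g_0|$ grows at most quadratically.

\section{The motivating example}\label{ex}

In the vintage capital model of Barucci and Gozzi \cite{BG}, the stock
$y(\tau,s)$ of capital of age $s\in[0,\bar s]$, $\bar s<\infty$, evolves by
\[
\partial_\tau y+\partial_sy+\mu y=u_1(\tau,s),\qquad y(\tau,0)=u_0(\tau).
\]
Here $\mu>0$ is the depreciation rate, and $u_0$, $u_1$ are the investments in
new and in used goods. The firm maximizes
\[
\int_t^{+\infty}e^{-\lambda\tau}\big[R(Q(\tau))-c(u(\tau))\big]\,d\tau,
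\qquad Q(\tau)=\int_0^{\bar s}\alpha(s)y(\tau,s)\,ds .
\]
The abstract formulation, taken from \cite{F}, uses
$V=\{f\in H^1(0,\bar s):f(\bar s)=0\}$, $U=\R\times L^2(0,\bar s)$ and
$Bu=u_0\delta_0+u_1$. The adjoint semigroup is
$(e^{rA^*}f)(s)=e^{-\mu r}f(s+r)$, with $f$ extended by zero, so we may take
$\omega=0$. The costs are $g_0(x)=-R(\langle\alpha,x\rangle)$ and $h_0=c$.

Assumptions \ref{ass} hold if $\lambda>0$, $p\ge2$, $\alpha\in V$, $R$ is concave
with Lipschitz derivative, and $c$ is as in item (4). Formula \eqref{pi} below
then gives $\pi(\tau)=-m(\tau,\cdot)$, where
\[
m(\tau,s)=\int_0^{\bar s-s}e^{-(\lambda+\mu)r}R'(Q(\tau+r))\,\alpha(s+r)\,dr
\]
is the discounted marginal revenue of a good of age $s$. By Theorem \ref{main},
an admissible plan $u$ is optimal exactly when, for almost every $\tau$, the
investment $u(\tau)$ maximizes
\[
(k_0,k_1)\mapsto m(\tau,0)k_0+\int_0^{\bar s}m(\tau,s)k_1(s)\,ds-c(k_0,k_1).
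\]
As $c$ need not be convex, this criterion allows for a fixed charge paid
whenever $u_0\ne0$, or for investment in indivisible units. We make no claim
that an optimal plan exists in such cases.

\section{The Maximum Principle}\label{mp}

Fix $0\le t<T\le+\infty$, $x\in V'$ and $u\in L^p_\lambda(t,T;U)$. Let $y$ be
the trajectory \eqref{y}, and put $\gamma(\tau)=g_0'(y(\tau))$. The notion of
co-state is that of \cite[Definition 4.1]{F}.

\begin{defi}\label{mild}
The \emph{co-state} of $(u,y)$, that is, the mild solution of \eqref{dual} with
zero datum at $T$, is
\begin{equation}\label{pi}
\pi(\tau)=\int_\tau^Te^{-\lambda(\sigma-\tau)}e^{(\sigma-\tau)A^*}
\gamma(\sigma)\,d\sigma,\qquad\tau\in[t,T).
\end{equation}
\end{defi}

For a function $f$ on $[t,T)$, write $\hat f(\tau)=e^{-\lambda\tau/2}|f(\tau)|$,
extended by zero to $\R$. Thus $f\in L^2_\lambda$ means $\hat f\in L^2(\R)$. Set
\[
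\kappa(r)=e^{-(\lambda/2-\omega)|r|},\qquad r\in\R .
\]
Since $\lambda>2\omega$, we have $\kappa\in L^1(\R)\cap L^2(\R)$. For
$f\in L^2_\lambda$, the convolution $\kappa*\hat f$ is therefore finite
everywhere, by the Cauchy--Schwarz inequality, and belongs to $L^2(\R)$, by
Young's inequality.

\begin{lemma}\label{int}
The integral \eqref{pi} converges absolutely, $\pi$ is continuous, and
$y,\gamma,\pi\in L^2_\lambda$.
\end{lemma}

\begin{proof}
By \eqref{incl}, $u\in L^2_\lambda$. From \eqref{y} we get
$\hat y\le|x|\,\kappa+\|B\|\,\kappa*\hat u$, so $y\in L^2_\lambda$. Then
$\gamma\in L^2_\lambda$, because $|\gamma|\le|g_0'(0)|+\ell|y|$. The integrand in
\eqref{pi} has norm at most
$e^{\lambda\tau/2}\kappa(\sigma-\tau)\hat\gamma(\sigma)$. Hence the integral
converges absolutely and $\hat\pi\le\kappa*\hat\gamma\in L^2(\R)$. For $\tau$ in
a bounded set, the same bound is at most a constant times the integrable
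function $\kappa(\sigma)\hat\gamma(\sigma)$. So $\pi$ is continuous, by dominated
convergence.
\end{proof}

It follows that $g_0(y)\in L^1_\lambda$. Thus $J(t,x,u)$ is well defined in
$(-\infty,+\infty]$, and it is finite exactly when $h_0(u)\in L^1_\lambda$. Also,
$\pi\in L^q_\lambda$ by \eqref{incl}.

\begin{defi}[{\cite[Definition 4.5]{F}}]
The pair $(u,y)$ is \emph{extremal} if its co-state belongs to
$L^q_\lambda(t,T;V)$ and
\begin{equation}\label{max}
-B^*\pi(\tau)\in\partial h_0(u(\tau))\quad\text{for a.e. }\tau\in[t,T).
\end{equation}
\end{defi}

We have just seen that the first requirement is automatic. In the second,
$\xi\in\partial h_0(w)$ means, as usual, that $h_0(k)\ge h_0(w)+(\xi|k-w)$ for
all $k\in U$. In terms of the Hamiltonian
\[
\Ham(\tau,k)=h_0(k)+\langle\pi(\tau),Bk\rangle,
\]
condition \eqref{max} says that, for a.e.\ $\tau$,
\begin{equation}\label{min}
\Ham(\tau,u(\tau))\le\Ham(\tau,k)\quad\text{for all }k\in U.
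\end{equation}

In the next lemma the initial state is allowed to vary as well. This is needed
only for Corollary \ref{grad}.

\begin{lemma}\label{incr}
Suppose $J(t,x,u)<\infty$. For all $z\in V'$ and $v\in L^p_\lambda(t,T;U)$,
\begin{equation}\label{key}
\begin{split}
J(t,z,v)-J(t,x,u)={}&\int_t^Te^{-\lambda\tau}
\big[\Ham(\tau,v(\tau))-\Ham(\tau,u(\tau))\big]\,d\tau\\
&+e^{-\lambda t}\langle\pi(t),z-x\rangle+\rho,
\end{split}
\end{equation}
where both sides may equal $+\infty$ and $0\le\rho<\infty$. If
$d:=|z-x|+\|B\|\int_t^T|v(\tau)-u(\tau)|\,d\tau$ is finite, then
\begin{equation}\label{rho}
\rho\le\frac{\ell\,d^2}{\lambda-2\omega}.
\end{equation}
\end{lemma}

\begin{proof}
Put $w=v-u$. The trajectory from $z$ driven by $v$ is $y+\eta$, where
\[
\eta(\tau)=e^{(\tau-t)A}(z-x)+\int_t^\tau e^{(\tau-\sigma)A}Bw(\sigma)\,d\sigma,
\]
and $\eta\in L^2_\lambda$ by Lemma \ref{int}. Define
\[
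\rho=\int_t^Te^{-\lambda\tau}
\big[g_0(y+\eta)-g_0(y)-\langle\gamma,\eta\rangle\big]\,d\tau .
\]
By \eqref{taylor},
$0\le\rho\le\ell\int_t^Te^{-\lambda\tau}|\eta(\tau)|^2d\tau<\infty$. Since
$|\eta(\tau)|\le e^{\omega\tau}d$, this gives \eqref{rho}. By the definition of
$\rho$,
\[
J(t,z,v)-J(t,x,u)=\int_t^Te^{-\lambda\tau}
\big[h_0(v)-h_0(u)+\langle\gamma,\eta\rangle\big]\,d\tau+\rho .
\]
Now insert the expression for $\eta$, exchange the order of integration, and use
\eqref{pi} in the form
$e^{-\lambda\sigma}\pi(\sigma)=\int_\sigma^Te^{-\lambda\tau}
e^{(\tau-\sigma)A^*}\gamma(\tau)\,d\tau$. We obtain
\[
\int_t^Te^{-\lambda\tau}\langle\gamma,\eta\rangle\,d\tau
=e^{-\lambda t}\langle\pi(t),z-x\rangle
+\int_t^Te^{-\lambda\sigma}\langle\pi(\sigma),Bw(\sigma)\rangle\,d\sigma .
\]
Fubini's theorem applies because the double integral of the absolute value is at
most $\|B\|\int_\R\hat w\,(\kappa*\hat\gamma)<\infty$. The last two displays give
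\eqref{key}.
\end{proof}

\begin{theo}[Maximum Principle]\label{main}
Let Assumptions \ref{ass} hold, and let $0\le t<T\le+\infty$, $x\in V'$ and
$u\in L^p_\lambda(t,T;U)$, with trajectory $y$. Then $(u,y)$ is optimal at
$(t,x)$ if and only if it is extremal.
\end{theo}

\begin{proof}
Fix $\bar k\in U$ with $h_0(\bar k)<\infty$.

\emph{Sufficiency.} Assume \eqref{min}. Then
$h_0(u)\le h_0(\bar k)+\langle\pi,B(\bar k-u)\rangle$ a.e., and the right-hand
side is in $L^1_\lambda$. So $J(t,x,u)<\infty$. For $z=x$ and any $v$, every
term on the right of \eqref{key} is nonnegative. Hence $u$ is optimal.

\emph{Necessity.} Let $u$ be optimal. The constant control $\bar k$ has finite
cost, hence so does $u$. Therefore the scalar function
$\varphi(\tau)=e^{-\lambda\tau}\Ham(\tau,u(\tau))$ is integrable, and almost
every $\theta\in(t,T)$ is a Lebesgue point of both $\varphi$ and $|u|$. Fix such
a $\theta$. Given any $k\in U$ with $h_0(k)<\infty$, let $v=k$ on
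$[\theta,\theta+\e]$ and $v=u$ elsewhere, and take $z=x$. Then $v$ is admissible
and
\[
d\le\|B\|\Big(\e|k|+\int_\theta^{\theta+\e}|u(\tau)|\,d\tau\Big)=O(\e)
\quad\text{as }\e\downarrow0 .
\]
By optimality and Lemma \ref{incr},
\[
0\le\int_\theta^{\theta+\e}
\big[e^{-\lambda\tau}\Ham(\tau,k)-\varphi(\tau)\big]\,d\tau+O(\e^2).
\]
Divide by $\e$ and let $\e\downarrow0$. Since $\Ham(\cdot,k)$ is continuous, we
get $\Ham(\theta,u(\theta))\le\Ham(\theta,k)$. This is trivial when
$h_0(k)=+\infty$, and $\theta$ was chosen independently of $k$. So \eqref{min}
holds at $\theta$.
\end{proof}

\begin{rem}
Theorem 4.7 of \cite{F} is worded for $T<+\infty$, but it refers to the infinite
horizon functional, and extremal pairs are defined there for both horizons.
Theorem \ref{main} covers both readings. It includes the case $p=2$,
$T=+\infty$, in which \cite[Lemma 4.2]{F} gives only
$\pi\in L^2_{\lambda+\e}$ for $\e>0$.
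\end{rem}

\begin{rem}
For $T=+\infty$, the transversality condition is written in \cite{F} as
$\pi(\tau)\to0$ and is imposed in the mild sense, that is, through \eqref{pi}. It
cannot be imposed literally. Take $V=U=\R$, $A=0$, $B=1$, $g_0(y)=y$,
$h_0(u)=u^2/2$ and $p=2$. Then $\pi\equiv1/\lambda$, and the optimal control is
$u\equiv-1/\lambda$. What always holds is $e^{-\lambda\tau/2}\pi(\tau)\to0$,
because the proof of Lemma \ref{int} gives
$\hat\pi(\tau)\le\|\kappa\|_{L^2(\R)}\|\hat\gamma\|_{L^2(\tau,+\infty)}$.
\end{rem}

Finally we recover \cite[Lemma 4.8]{F} under Assumptions \ref{ass}. The
differentiability of the value function is part of the conclusion, so the
Hamilton--Jacobi--Bellman equation is not needed.

\begin{coro}\label{grad}
Let Assumptions \ref{ass} hold, and let $(u,y)$ be optimal at $(t,x)$, with
co-state $\pi$. For every $\tau\in[t,T)$, the function $Z(\tau,\cdot)$ is
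Fr\'echet differentiable at $y(\tau)$, with gradient
$e^{-\lambda\tau}\pi(\tau)$. In particular, if $T=+\infty$ and
$\Psi=Z(0,\cdot)$, then $\Psi'(y(\tau))=\pi(\tau)$.
\end{coro}

\begin{proof}
The restriction of $(u,y)$ to $[\tau,T)$ has the restriction of $\pi$ as its
co-state. It is therefore extremal, and so optimal at $(\tau,y(\tau))$, by
Theorem \ref{main}. Thus it suffices to treat $\tau=t$. For every $z\in V'$,
\[
0\le Z(t,z)-Z(t,x)-e^{-\lambda t}\langle\pi(t),z-x\rangle
\le\frac{\ell\,|z-x|^2}{\lambda-2\omega}.
\]
The left inequality follows from \eqref{key} and \eqref{min}, on taking the
infimum over $v$. The right one follows from \eqref{key} and \eqref{rho} with
$v=u$. This proves the first assertion. When $T=+\infty$, a shift of time gives
$Z(\tau,\cdot)=e^{-\lambda\tau}\Psi$, and the second follows.
\end{proof}

\end{document}
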